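\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\GM}{\mathcal{G}_M}

\title{Can You Learn a Shipping Gate from Winners Alone?\\
Identification from Launch Logs with Unknown Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A gate that ships changes on an offline eval needs the distribution of the online effect given the eval. We ask whether that distribution can be learned from a launch log that may contain only winning A/B tests. We assume that A/B errors are normal with reported precision, that the choice and size of each test depend on the effect only through the eval, and that logging depends only on the test's result and precision. These rules are otherwise arbitrary and unknown. Suppose the eval is informative and its values are tested at a common set of precisions with a positive accumulation point. Then the log identifies the effect distribution at each tested eval value, even if the eval is binary, with exactly one exception. If the conditional distributions are normal with equal variance, as in the standard working model, they are determined only up to a common shift. The proof shows that, apart from this case, the difference of the posterior means of two distinct priors at all noise levels determines both priors. For finitely many eval values and a known second-moment bound, we construct a gate that is valid at every sample size. Outside the exception and barring ties, it eventually agrees with the oracle gate if the log has enough distinct precisions. In the exceptional case, unless the moment bound rules out the shift, no valid gate ships with probability above its error budget. Within the working model, two eval precisions crossed with two A/B precisions restore identification.
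\end{abstract}

\section{Introduction}
\label{sec:intro}

Shipping a change on eval evidence is reasonable when the change is unlikely to hurt the online metric, given what the eval reports. Schultzberg \cite{schultzberg} turns this requirement into a ship/test/kill gate and estimates it from past interventions under a bivariate normal working model. Appendix A.6 of that paper considers logs filtered by an earlier offline screen, and corrects for the screen when its rule is known.

A launch log can be filtered twice. The eval influences which changes get an A/B test and how large the test is. The result of the test then influences whether the change is launched and written up. This second filter may combine significance, a minimum worthwhile lift, and unrecorded judgment. It removes the outcomes that the gate is meant to guard against. We ask whether the gate can be learned when neither filter is known.

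Under the assumptions of Section~\ref{sec:setup}, the answer depends on the shape of the effect distribution. Comparing logged results across eval values cancels the selection rules. Comparing across precisions then recovers what the cancellation lost. For an informative eval, this second step fails only when the effects are conditionally normal with equal variance. The usual working model, with a fixed eval precision, falls in that case.

\paragraph{Contributions.}
First, we determine exactly which effect distributions the log cannot separate when its precisions have a positive accumulation point (Theorem~\ref{thm:main}). The result needs no smoothness, tail, or moment condition on the effects and no model for the eval. It rests on a characterization of the normal distribution by differences of posterior means (Theorem~\ref{thm:core}). Second, we give two design choices that remove the ambiguity under normality (Proposition~\ref{prop:repair}). Third, for finitely many eval values and bounded second moments, we turn the identification result into a valid shipping rule (Theorem~\ref{thm:gate}) and the exception into an impossibility result (Proposition~\ref{prop:noship}).

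\paragraph{Relation to prior work.}
Selective logging is a form of publication bias, which is often treated with parametric selection models \cite{hedges,copas}. The closest nonparametric result is due to Andrews and Kasy \cite{ak}. They identify the effect distribution when standard errors are independent of effects and range over an interval, and selection is an unknown function of the $z$-statistic, possibly times a function of the standard error. The idea of differentiating in the noise level is theirs. We allow an unrelated selection function at every precision, and use an eval that is excluded from the logging rule. The two sets of assumptions are not nested.

A variable excluded in this way is known as an instrument or shadow variable for selection \cite{dhaultfoeuille,miao}. Kasumi, Nakano, and Hoshino \cite{kasumi} apply the idea, together with external anchors, to published clinical trials. The standard nonparametric argument uses a completeness condition, which a binary instrument cannot satisfy for a continuous outcome, and information about the instrument in the unselected population. Theorem~\ref{thm:main} uses neither. Its conclusion resembles Reiers{\o}l's theorem \cite{reiersol}, in which normality obstructs identification in errors-in-variables regression, although the problem and the proof are different.

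We use three further established ideas. Gaussian posterior means are logarithmic derivatives \cite{efron}, and so satisfy Burgers' equation by the Hopf--Cole transformation \cite{hopf}. Conditioning on unordered pairs removes selection factors \cite{liangqin}. Mixture likelihood ratios give confidence sets that hold at all sample sizes \cite{robbins}.

\section{Launch Logs with Unknown Selection}
\label{sec:setup}

\subsection{What the gate needs}

A candidate change has an online effect $\tau$ and an eval report $X$. The report can be a delta, a vector of judge scores, or a pass/fail verdict, and it may be noisy or biased. Let $G_x$ be the distribution of $\tau$ given $X=x$ among all candidates. The sign risk is
\[
g(x)=G_x\big((-\infty,0]\big).
\]
For fixed $\alpha\in(0,1/2)$, the \emph{oracle gate} ships when $g(x)\le\alpha$, kills when $g(x)\ge1-\alpha$, and tests otherwise \cite{schultzberg}.

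\subsection{How changes enter the log}

\begin{assumption}[Screening and sizing]\label{a:screen}
Candidates are i.i.d. The decision to run an A/B test and its precision $P\in(0,\infty)$ are jointly independent of $\tau$ given $X$.
\end{assumption}

\begin{assumption}[Measurement]\label{a:meas}
Given $(X,\tau,P)$, a test returns $Y\sim N(\tau,1/P)$.
\end{assumption}

\begin{assumption}[Logging]\label{a:log}
Given $(X,\tau,P,Y)$, a tested change is logged with probability $b(Y,P)$. For each $p$, the function $b(\cdot,p)$ is positive on a set of positive Lebesgue measure. The log contains $(X,P,Y)$ for logged changes and nothing about the others.
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
Every eval value in a set $\X$ is tested at every precision in a set $\Pc$. That is, the distribution of logged results is available for each $(x,p)\in\X\times\Pc$.
\end{assumption}

These assumptions are in force throughout. Assumption~\ref{a:screen} permits a power calculation based on the eval. Assumption~\ref{a:log} permits a log with no negative or insignificant result. Its substantive restriction is that, once a test has run, the eval has no further say in whether it is logged. An extra logging factor that depends on $(X,P)$ alone can be absorbed into the screen. Our nonparametric results concern the eval values in $\X$, and not values that the screen always rejects. Appendix~\ref{app:main} explains how to read Assumption~\ref{a:overlap} for continuous variables.

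Write $G=(G_x)_{x\in\X}$. We call $G$ \emph{informative} if the $G_x$ are not all equal. We call it \emph{equal-variance normal} if $G_x=N(a_x,v)$ for some numbers $a_x$ and one $v\ge0$, where $v=0$ means a point mass.

\subsection{What the log reveals}

Let $f_x(\cdot,p)$ be the density of $G_x*N(0,1/p)$. Logged results have conditional density
\begin{equation}
q(y\mid x,p)=\frac{b(y,p)f_x(y,p)}{Z(x,p)},\qquad
Z(x,p)=\int b(y,p)f_x(y,p)\,dy.
\label{eq:q}
\end{equation}
Let $H$ be a second family, with corresponding densities $h_x$. We say that $G$ and $H$ are \emph{confounded on $\Pc$} if there are positive functions $\chi$ and $w$ with
\begin{equation}
h_x(y,p)=\chi(x,p)\,w(y,p)\,f_x(y,p)
\qquad(x\in\X,\ y\in\R,\ p\in\Pc).
\label{eq:conf}
\end{equation}

\begin{proposition}[Confounding]\label{prop:conf}
(i) If $G$ and $H$ give the same densities \eqref{eq:q} under some logging rules, then they are confounded on $\Pc$.

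\noindent(ii) Suppose they are confounded on $\Pc$, and let $b$ be any logging rule. Put $b_L=b\min\{1,1/(Lw)\}$. For each $(x,p)$, the logged density under $(H,b_L)$ converges in $L^1$ to the logged density under $(G,b)$ as $L\to\infty$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:conf}.

A family that is confounded with no other is therefore identified. Confounded families can produce logs that are as close as desired.

\section{Identification and Its One Exception}
\label{sec:ident}

\begin{theorem}[Identification under unknown selection]\label{thm:main}
Suppose $G$ is informative and $\Pc$ has an accumulation point in $(0,\infty)$. A family $H\ne G$ is confounded with $G$ on $\Pc$ if and only if
\[
G_x=N(a_x,v)\quad\text{and}\quad H_x=N(a_x+d,v)
\qquad\text{for all }x\in\X,
\]
for some numbers $a_x$, some $v\ge0$, and some $d\ne0$. In particular, unless $G$ is equal-variance normal, the log identifies every $G_x$ and hence the oracle gate on $\X$.
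\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:main}.

Two eval values suffice, and their effect distributions need only differ in some way. Some difference is necessary, since any two uninformative families satisfy \eqref{eq:conf}. Table~\ref{tab:cases} lists the cases.

\begin{table}[ht]
\centering
\caption{What a selected log determines when $\Pc$ has a positive accumulation point.}
\label{tab:cases}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
True family & Families confounded with it\\
\midrule
Uninformative & all uninformative families\\
Informative, equal-variance normal & its common shifts\\
Any other & itself only\\
\bottomrule
\end{tabular}
\end{table}

To see the mechanism, define for a probability distribution $\Gamma$ on $\R$
\begin{equation}
F_\Gamma(u,p)=\int e^{ut-pt^2/2}\,\Gamma(dt),\qquad
m_\Gamma=\frac{\partial_uF_\Gamma}{F_\Gamma}.
\label{eq:F}
\end{equation}
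Then $m_\Gamma(py,p)$ is the posterior mean of $\tau$ under the prior $\Gamma$ after a result $y$ at precision $p$, and
\begin{equation}
f_x(y,p)=\sqrt{p/(2\pi)}\;e^{-py^2/2}F_{G_x}(py,p).
\label{eq:fF}
\end{equation}
The logging rule cancels from $q(y\mid x,p)/q(y\mid x',p)$. The logarithmic derivative of this ratio reveals $m_{G_x}-m_{G_{x'}}$. The question is whether this difference determines its two terms.

\begin{theorem}[Differences of posterior means]\label{thm:core}
Let $G_0,G_1,H_0,H_1$ be probability distributions on $\R$ with $G_1\ne G_0$ and $H_0\ne G_0$. Suppose
\[
m_{H_1}-m_{H_0}=m_{G_1}-m_{G_0}\qquad\text{on }\R\times(0,\infty).
\]
Then $G_i=N(a_i,v)$ and $H_i=N(a_i+d,v)$ for $i=0,1$, with a common $v\ge0$ and $d\ne0$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:core}.

The four posterior means solve the same nonlinear equation, and this tightly restricts a linear relation among them. The equation alone does not prove the theorem. The functions $0$, $\tanh u$, $\coth u$, and $2\coth2u=\tanh u+\coth u$ solve it and satisfy the relation for $u>0$. The proof excludes such configurations by studying the poles of posterior means in the complex plane and using their regularity on the whole real line.

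The condition on $\Pc$ cannot be replaced by a fixed finite number of precisions.

\begin{proposition}[Finite designs have further exceptions]\label{prop:finite}
Let $\X=\{0,1\}$ and let $\Pc$ be any finite set of positive rationals. There is an informative family with neither member normal that is confounded on $\Pc$ with $(N(x+d,1))_{x\in\X}$ for every $d\in\R$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:finite}.

For a fixed nonexceptional family, finitely many precisions can nevertheless settle the shipping decision. Section~\ref{sec:gate} gives the conditions.

\section{Consequences for the Working Model}
\label{sec:working}

In the working model of \cite{schultzberg}, the true eval effect and the online effect are $N(\mu,\Omega)$ with $\Omega\succ0$. The observed eval delta $s$ has independent normal error of known variance $\sigma_S^2$. Given $s$, the online effect is normal with mean $\mu_Y+\kappa(s-\mu_S)$ and variance $v$, where
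\begin{equation}
\kappa=\frac{\Omega_{SY}}{\Omega_{SS}+\sigma_S^2},\qquad
v=\Omega_{YY}-\kappa\,\Omega_{SY}.
\label{eq:working}
\end{equation}
With a single value of $\sigma_S^2$ and $\Omega_{SY}\ne0$, this is the exceptional case of Theorem~\ref{thm:main}. The log determines the slope and the residual variance, but the intercept is confounded with selection.

\paragraph{Numerical illustration.}
The running configuration of \cite{schultzberg} has $\kappa\approx0.093$, $v=0.0468$, A/B standard error $0.3$ percentage points (pp), and shipping threshold $2.94$pp at $\alpha=0.1$. Lower every online effect by $0.3$pp. The sign risk at that threshold rises from $0.10$ to $0.54$, and the correct threshold becomes about $6.2$pp. By Proposition~\ref{prop:conf}(ii), the change is hidden if the logging probability gains a factor proportional to $\exp\{0.3y/(v+0.09)\}$, capped far in the tail. This factor makes a write-up about twice as likely for each additional standard error of observed lift.

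\begin{proposition}[Two repairs]\label{prop:repair}
Suppose $\Pc$ contains at least two precisions.

\noindent(i) Assume the working model with $\Omega_{SY}\ne0$, and let $X=(s,\sigma_S^2)$, where $\sigma_S^2$ is chosen independently of the true effects. If $\X$ contains two values of $\sigma_S^2$, each with two values of $s$, then the log identifies $(\mu,\Omega)$ within the model.

\noindent(ii) Let $\X$ and $\Pc$ be countable, with every pair having positive probability in the log. Suppose it is known that $P$ is independent of $X$ among tested changes. Then an informative equal-variance normal family and a nonzero common shift of it cannot give the same distribution of logged records.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:repair}.

Part (i) applies to a team that randomizes between a short and a long eval suite. It recovers the trial-level $R^2$ and both thresholds without knowledge of the screen or the logging rule. Part (ii) applies to a team that sizes its tests without looking at the eval.

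\section{From Identification to a Shipping Rule}
\label{sec:gate}

In this section $\X$ and $\Pc$ are finite. We observe i.i.d.\ logged records, and each pair $(x,p)$ has probability $\pi(x,p)>0$. Let $\GM$ be the set of families with $\int t^2\,G_x(dt)\le M^2$ for every $x$, where $M$ is known. It is compact and metrizable under weak convergence.

A learned gate assigns a decision to each $x$ after every number $n$ of records. It is \emph{$\delta$-valid} if the following holds for every $G\in\GM$ and all rules satisfying our assumptions. With probability at least $1-\delta$, at no $n$ does it ship where $g(x)>\alpha$ or kill where $g(x)<1-\alpha$.

Split the records into consecutive pairs. If pair $j$ consists of $(x,p,y)$ and $(x',p,y')$, with the same precision, set
\begin{equation}
\ell_j(H)=\frac{h_x(y,p)h_{x'}(y',p)}
{h_x(y,p)h_{x'}(y',p)+h_x(y',p)h_{x'}(y,p)}.
\label{eq:pair}
\end{equation}
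If the precisions differ, set $\ell_j(H)=1$. Expression \eqref{eq:pair} is the probability under $H$ that the two results are matched to the two evals as observed. It involves no selection rule. Fix a probability measure $\Pi$ with full support on $\GM$, and define
\[
L_n(H)=\prod_{j\le n/2}\ell_j(H),\qquad
C_n=\Big\{H\in\GM:\ L_n(H)>\delta\int L_n\,d\Pi\Big\}.
\]
The \emph{pairwise gate} ships at $x$ if every $H\in C_n$ has sign risk at most $\alpha$ there. It kills if every $H\in C_n$ has sign risk at least $1-\alpha$, and it tests otherwise.

\begin{theorem}[Validity and recovery of the oracle gate]\label{thm:gate}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] The pairwise gate is $\delta$-valid.
\item[(ii)] Let $G\in\GM$ be informative and not equal-variance normal. Suppose there are no ties, meaning that $G_x(\{0\})=0$ and $g(x)\notin\{\alpha,1-\alpha\}$ for every $x$. For each compact interval $J\subset(0,\infty)$ there is a finite $K=K(G,M,\alpha,J)$ with the following property. If $\Pc$ has at least $K$ points in $J$, then almost surely the pairwise gate equals the oracle gate for all large $n$, whatever the screening, sizing, and logging rules.
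\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:gate}.

No other construction can remove the normal exception from part (ii).

\begin{proposition}[Valid gates rarely ship under normality]\label{prop:noship}
Let $G_x=N(a_x,v)$, and suppose $M^2\ge v+(\max_xa_x-\min_xa_x)^2$. Let $\mathbb Q$ be the distribution of one logged record under $G$ and any admissible rules. Under $\mathbb Q$, every $\delta$-valid gate has probability at most $\delta$ of ever shipping. If records instead have a distribution $\mathbb Q'$ with $\int(\sqrt{d\mathbb Q'}-\sqrt{d\mathbb Q})^2\le\eta^2$, the probability of shipping within $n$ records is at most $\delta+\eta\sqrt n$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:noship}.

The first statement holds even when $v=0$, so that the eval predicts the online effect perfectly. The second shows that a log within Hellinger distance $\eta$ of the normal case needs at least of order $\eta^{-2}$ records to support a ship.

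\section{Discussion and Conclusion}
\label{sec:discussion}

Under Assumptions~\ref{a:screen}--\ref{a:overlap}, a log can determine the risk of harm without containing a single negative result. An informative eval and enough variation in precision suffice, except when the effects are conditionally normal with equal variance. A team that adopts the normal working model can avoid the exception by varying the precision of its eval or by sizing tests independently of the eval.

These are results about what can be learned. We give no convergence rate, no explicit value of $K$, and no efficient algorithm for computing $C_n$. Identification uses analytic continuation, and Proposition~\ref{prop:noship} shows that nearly normal classes need large logs. The argument also uses exactly normal A/B errors and the exclusion of the eval from the logging rule. Its stability under small violations of those assumptions remains open.

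\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Analytic Preliminaries}
\label{app:prelim}

\paragraph{The transform.}
The function $F=F_\Gamma$ in \eqref{eq:F} is holomorphic on $\mathbb C\times\{\operatorname{Re}p>0\}$ and positive at real arguments. Maximizing the integrand gives
\begin{equation}
|F(u,p)|\le\exp\frac{(\operatorname{Re}u)^2}{2\operatorname{Re}p}.
\label{eq:growth}
\end{equation}
Thus $F(\cdot,p)$ is entire of order at most two. For real $p>0$, the function $m=m_\Gamma$ is meromorphic in $u$. Its poles are simple and nonreal, and each residue is the multiplicity of the corresponding zero of $F$.

Subscripts $u$ and $p$ denote derivatives. Differentiation under the integral gives $2F_p+F_{uu}=0$, and hence Burgers' equation
\begin{equation}
2m_p+m_{uu}+(m^2)_u=0.
\label{eq:burgers}
\end{equation}
At real arguments $m_u$ is a posterior variance, so $m_u\ge0$.

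For any one $p>0$, the function $m(\cdot,p)$ determines $\Gamma$. Indeed, it determines $F(\cdot,p)/F(0,p)$, which is the moment generating function of the distribution proportional to $e^{-pt^2/2}\Gamma(dt)$.

\paragraph{A holomorphic criterion for confounding.}
For $x,x'\in\X$, put $A=F_{H_x}F_{G_{x'}}$ and $B=F_{G_x}F_{H_{x'}}$. By \eqref{eq:fF}, the families $G$ and $H$ are confounded at $p$ exactly when $A(\cdot,p)/B(\cdot,p)$ is constant for every pair $x,x'$. Equivalently,
\begin{equation}
\Delta_H(p):=A(u,p)B(0,p)-A(0,p)B(u,p)=0
\label{eq:delta}
\end{equation}
for all $x,x'$ and all real $u$. For fixed $(x,x',u)$, the function $\Delta_H$ is holomorphic on $\operatorname{Re}p>0$.

\paragraph{Growth of logarithmic derivatives.}
For meromorphic $\psi$, write
\[
\mathfrak m(R,\psi)=\frac1{2\pi}\int_0^{2\pi}\log^+|\psi(Re^{i\theta})|\,d\theta.
\]
Nevanlinna's lemma on the logarithmic derivative states that if $F\not\equiv0$ is entire of finite order, then $\mathfrak m(R,F^{(j)}/F)=O(\log R)$ as $R\to\infty$, for each $j\ge1$ \cite[Chapters 2--3]{hayman}.

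\begin{lemma}\label{lem:poly}
Let $\psi$ be a polynomial in finitely many quotients $F^{(j)}/F$, where each $F\not\equiv0$ is entire of finite order. If $\psi$ is entire, then it is a polynomial in $u$.
\end{lemma}

\noindent\emph{Proof.} The quantity $\mathfrak m$ is subadditive under products, and under sums up to a constant. Hence $\mathfrak m(R,\psi)=O(\log R)$. Since $\log^+|\psi|$ is subharmonic, the Poisson bound gives
\[
\max_{|u|=R}\log^+|\psi(u)|\le3\,\mathfrak m(2R,\psi)=O(\log R).
\]
An entire function of polynomial growth is a polynomial. \hfill$\square$

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:conf}}
\label{app:conf}

\emph{(i)} Suppose $bf_x/Z=\tilde bh_x/\tilde Z$ almost everywhere in $y$, for each $(x,p)$. Fix $x_0\in\X$. Dividing the identities for $x$ and $x_0$ shows that $h_xf_{x_0}/(f_xh_{x_0})$ is constant almost everywhere on $\{y:b(y,p)>0\}$. This set has positive measure and the ratio is real analytic in $y$, so the ratio is constant on $\R$. Call the constant $\chi(x,p)$ and take $w=h_{x_0}/f_{x_0}$.

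\emph{(ii)} By \eqref{eq:conf},
\[
Lb_Lh_x=\chi(x,p)\,bf_x\min\{Lw,1\}\ \uparrow\ \chi(x,p)\,bf_x.
\]
The convergence holds in $L^1$ by dominated convergence. The limit has positive integral, so the normalized densities also converge. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:core}}
\label{app:core}

Write $m_i=m_{G_i}$ and $\tilde m_i=m_{H_i}$, and set
\[
k=m_1-m_0,\qquad \beta=\tilde m_0-m_0,\qquad S=2m_0+k+\beta.
\]
The four posterior means are $m_0$, $m_0+k$, $m_0+\beta$, and $m_0+k+\beta$. In particular,
\begin{equation}
S=m_1+\tilde m_0=m_0+\tilde m_1=m_0+m_1+\beta.
\label{eq:S}
\end{equation}
Exchanging $G_1$ and $H_0$ preserves the hypotheses and exchanges $k$ and $\beta$. We use this symmetry below.

\medskip
\noindent\emph{Step 1: two identities.}
Add \eqref{eq:burgers} for $m_0$ and $\tilde m_1$, and subtract it for $m_1$ and $\tilde m_0$. The linear terms cancel, leaving $2(k\beta)_u=0$. Hence
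\[
k\beta=\gamma(p)
\]
for a smooth function $\gamma$. Since $G_1\ne G_0$ and $H_0\ne G_0$, neither of the analytic functions $k(\cdot,p)$ and $\beta(\cdot,p)$ vanishes identically. Therefore $\gamma(p)\ne0$ for every $p>0$.

Subtract \eqref{eq:burgers} for $m_0$ from the same equation for $m_1$. Since $m_1^2-m_0^2=Sk-\gamma$, we obtain $2k_p+k_{uu}+(Sk)_u=0$. By symmetry, $\beta$ satisfies the same equation. Put
\[
r=k_u/k=-\beta_u/\beta,\qquad \lambda(p)=-\gamma'(p)/\gamma(p).
\]
Dividing the two equations by $k$ and $\beta$, respectively, gives
\begin{align*}
2k_p/k+r_u+r^2+Sr+S_u&=0,\\
2\beta_p/\beta-r_u+r^2-Sr+S_u&=0.
\end{align*}
Their sum gives the first identity below, and substitution gives the second:
\begin{align}
r^2+S_u&=\lambda,\label{eq:I}\\
2k_p/k+r_u+Sr+\lambda&=0.\label{eq:II}
\end{align}
For each real $p>0$, these identities and $k\beta=\gamma$ extend to identities between meromorphic functions of $u\in\mathbb C$.

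On the real line, \eqref{eq:S} and \eqref{eq:I} show that $r^2$ and all four posterior variances lie in $[0,\lambda]$. Thus, for fixed $p$,
\begin{equation}
r=O(1),\qquad k,\beta=O(1+|u|)\qquad(u\in\R).
\label{eq:real}
\end{equation}

\medskip
\noindent\emph{Step 2: behavior at a pole.}
Define
\[
Q=r^2-k^2-\beta^2.
\]
We show that $Q(\cdot,p)$ is entire and that $Q_u$ vanishes at every pole of $k$ or $\beta$.

Suppose $k(\cdot,p_0)$ has a pole at $z_0$. The pole is simple, so $\beta$ has a simple zero there and $r$ has residue $-1$. By \eqref{eq:I}, $S$ has residue $1$. By the last expression in \eqref{eq:S}, the multiplicities of $z_0$ as a zero of $F_{G_0}$ and $F_{G_1}$ add up to one. Exactly one of these functions therefore vanishes at $z_0$, and its zero is simple.

The implicit function theorem continues this zero to a holomorphic function $z(p)$ near $p_0$. With $\zeta=u-z(p)$, the function $k$ equals $\pm\zeta^{-1}$ plus a function holomorphic in $(u,p)$. We may thus write
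\[
k=\pm\zeta^{-1}\exp\big(c_1\zeta+c_2\zeta^2+c_3\zeta^3+\cdots\big),
\]
with coefficients holomorphic in $p$. The residue of $r^2$ is $-2c_1$, whereas $\lambda-S_u$ has no residue. Hence $c_1=0$ for all real $p$ near $p_0$. It follows that
\begin{align*}
r&=-\zeta^{-1}+2c_2\zeta+3c_3\zeta^2+O(\zeta^3),\\
r^2&=\zeta^{-2}-4c_2-6c_3\zeta+O(\zeta^2),\\
r_u&=\zeta^{-2}+2c_2+6c_3\zeta+O(\zeta^2),\\
k_p/k&=-z'(p)\,r+O(\zeta^2).
\end{align*}
Integrating \eqref{eq:I} gives, for some $s_0=s_0(p)$,
\[
S=\zeta^{-1}+s_0+(\lambda+4c_2)\zeta+3c_3\zeta^2+O(\zeta^3),
\]
and therefore
\[
(S-s_0)r=-\zeta^{-2}-\lambda-2c_2+O(\zeta^2).
\]
Substituting into \eqref{eq:II} yields
\[
\big(s_0-2z'(p)\big)\,r+6c_3\zeta+O(\zeta^2)=0.
\]
The coefficient of $\zeta^{-1}$ forces $s_0=2z'(p)$. The coefficient of $\zeta$ then forces $c_3=0$. Consequently $k^2=\zeta^{-2}+2c_2+O(\zeta^2)$. Since $\beta^2=O(\zeta^2)$,
\[
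Q=-6c_2+O(\zeta^2).
\]
Thus $Q$ is holomorphic at the pole and $Q_u$ vanishes there. By symmetry the same holds at the poles of $\beta$, which are the zeros of $k$. At every other point $k$, $\beta$, and $r$ are holomorphic. This proves the claim.

\medskip
\noindent\emph{Step 3: there are no poles.}
Fix $p$. By \eqref{eq:I}, $Q=\lambda-S_u-k^2-\beta^2$. This is a polynomial in the quotients $F_u/F$ and $F_{uu}/F$ of the four transforms. By Lemma~\ref{lem:poly}, $Q$ is a polynomial in $u$, and by \eqref{eq:real} its degree is at most two.

Suppose $k$ has a pole $z$. Then $r\not\equiv0$. Since $k$ is finite and real on $\R$, the point $\bar z\ne z$ is another pole. The affine function $Q_u$ vanishes at both points, so $Q$ is constant. Differentiating $r^2=k^2+\beta^2+Q$ gives $2rr_u=2r(k^2-\beta^2)$. Hence
\[
r_u=k^2-\beta^2,\qquad r_{uu}=2r(k^2+\beta^2).
\]
On the real line it follows that
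\[
(r^2)_{uu}=2r_u^2+4r^2(k^2+\beta^2)\ \ge\ 8|\gamma|\,r^2.
\]
The function $r^2$ is therefore convex. It is bounded by \eqref{eq:real}, so it is constant, and the inequality forces $r\equiv0$. This contradiction shows that $k$ has no poles. By symmetry, neither does $\beta$.

\medskip
\noindent\emph{Step 4: the distributions are normal.}
By Lemma~\ref{lem:poly}, $k$ and $\beta$ are polynomials in $u$. Their product is a nonzero constant, so both are constant in $u$. Thus $r=0$, and \eqref{eq:I} shows that all four posterior means are affine in $u$ with the same slope $\omega=\lambda/2\ge0$.

Let $\Gamma$ be any of the four distributions. The distribution proportional to $e^{-pt^2/2}\Gamma(dt)$ has moment generating function $\exp\{m_\Gamma(0,p)u+\omega u^2/2\}$. If $\omega=0$, then $\Gamma$ is a point mass. Otherwise $\Gamma$ has density proportional to
\[
\exp\Big\{-\frac{(t-m_\Gamma(0,p))^2}{2\omega}+\frac{pt^2}{2}\Big\}.
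\]
Integrability forces $1/\omega>p$, so $\Gamma$ is normal with variance $v=(1/\omega-p)^{-1}$. In both cases the four variances agree. Finally,
\[
m_{N(a,v)}(u,p)=\frac{a+vu}{1+pv},
\]
so the hypothesis says that $H_0$ and $H_1$ are shifted from $G_0$ and $G_1$ by the same amount. That amount is nonzero because $H_0\ne G_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For the normal families in the statement,
\begin{equation}
\frac{h_x(y,p)}{f_x(y,p)}
=\exp\frac{d(y-a_x)-d^2/2}{v+1/p},
\label{eq:shift}
\end{equation}
which has the form \eqref{eq:conf}.

Conversely, suppose $H\ne G$ is confounded with $G$ on $\Pc$. Each function \eqref{eq:delta} vanishes on $\Pc$, and so vanishes identically by the identity theorem. The families are therefore confounded at every $p>0$. Logarithmic differentiation of $A/B$ gives
\begin{equation}
m_{H_x}-m_{H_{x'}}=m_{G_x}-m_{G_{x'}}
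\qquad(x,x'\in\X).
\label{eq:parallel}
\end{equation}
Choose $x_0$ with $H_{x_0}\ne G_{x_0}$. Since $G$ is informative, some $x$ has $G_x\ne G_{x_0}$. For every such $x$, Theorem~\ref{thm:core} gives the asserted form at $x$ and $x_0$. The values of $v$ and $d$ are fixed by $G_{x_0}$ and $H_{x_0}$, so they do not depend on $x$. If instead $G_x=G_{x_0}$, then \eqref{eq:parallel} gives $H_x=H_{x_0}$. This proves the classification. Identification follows from Proposition~\ref{prop:conf}(i). \hfill$\square$

\medskip
\noindent\emph{Remark (continuous variables).} Suppose the logged distribution of $(X,P)$ has the same null sets as a product measure whose precision factor has no atoms. If two models give the same log, then for every $x$ in a set $\X_0$ of full measure, their conditional densities agree for almost every $p$. For any two points of $\X_0$, \eqref{eq:delta} then vanishes on an uncountable set of precisions. Such a set has a positive accumulation point, so the proof applies on $\X_0$.

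\subsection{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

Choose $\theta>0$ with $\theta/(1+p)\in2\pi\mathbb Z$ for every $p\in\Pc$. Let $G_x$ have density proportional to $e^{-(t-x)^2/2}(1+\cos\theta t)$. The two distributions are distinct and not normal.

Under the prior $N(x,1)$, the posterior is $N\big((x+py)/(1+p),\,1/(1+p)\big)$. Hence, up to a constant depending on $x$, the function $f_x(y,p)$ is the density of $N(x,1+1/p)$ multiplied by
\[
1+\exp\Big\{-\frac{\theta^2}{2(1+p)}\Big\}
\cos\frac{\theta(x+py)}{1+p}.
\]
For $p\in\Pc$ this factor is positive and is the same for $x=0$ and $x=1$. Thus $G$ is confounded with $(N(x,1))_x$, and by \eqref{eq:shift} with all its common shifts. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:repair}}
\label{app:repair}

\emph{(i)} Take $x,x'\in\X$ with different eval variances, and write $G_x=N(a,v)$ and $G_{x'}=N(a',v')$. By \eqref{eq:working}, $v\ne v'$. Let $t_1<t_2$ be the reciprocals of two precisions in $\Pc$. On the logged set, $\log\{q(y\mid x,1/t_j)/q(y\mid x',1/t_j)\}$ is quadratic in $y$. Its coefficients determine
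\[
U_j=\frac1{v+t_j}-\frac1{v'+t_j}\ne0,\qquad
V_j=\frac a{v+t_j}-\frac{a'}{v'+t_j}.
\]
Put $\xi=1/(v+t_1)$, so that $1/(v'+t_1)=\xi-U_1$. Then
\[
U_1/U_2=\{1+(t_2-t_1)\xi\}\{1+(t_2-t_1)(\xi-U_1)\}.
\]
The right side is strictly increasing on $\xi>\max(0,U_1)$. Hence $v$ and $v'$ are determined. The equations for $V_1$ and $V_2$ are linear in $(a,a')$, with determinant a nonzero multiple of $(v-v')(t_2-t_1)$. They determine both means.

Applying this argument across pairs gives the regression line of $\tau$ on $s$ at each of the two eval variances. The slopes differ, and the lines meet at $(\mu_S,\mu_Y)$. The two values of $1/\kappa=(\Omega_{SS}+\sigma_S^2)/\Omega_{SY}$ determine $\Omega_{SY}$ and $\Omega_{SS}$. Finally, $\Omega_{YY}=v+\kappa\Omega_{SY}$.

\emph{(ii)} Under the stated independence, the logged probability of $(x,p)$ is $Z(x,p)$ times a function of $x$ and a function of $p$. The log therefore determines
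\[
\frac{Z(x,p)Z(x',p')}{Z(x,p')Z(x',p)}.
\]
Suppose the shift by $d$, with normalizing constants $\tilde Z$, gives the same log. By \eqref{eq:q} and \eqref{eq:shift}, the ratio $\tilde Z(x,p)/Z(x,p)$ is a function of $p$ times $\exp\{-da_x/(v+1/p)\}$. Equality of the cross ratios gives
\[
d\,(a_x-a_{x'})\Big(\frac1{v+1/p}-\frac1{v+1/p'}\Big)=0.
\]
Taking $a_x\ne a_{x'}$ and $p\ne p'$ gives $d=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gate}}
\label{app:gate}

\emph{Part (i).} Condition on the eval values $x,x'$ and a common precision $p$ of a pair. Put
\[
T(y,y')=q(y\mid x,p)q(y'\mid x',p)+q(y'\mid x,p)q(y\mid x',p).
\]
This function is symmetric and has integral two. By \eqref{eq:q}, the conditional density of the two results is $\ell_j(G)T$. Exchanging $y$ and $y'$ replaces $\ell_j(H)$ by $1-\ell_j(H)$, so $\ell_j(H)T$ is a probability density for every $H$. Hence $\E[\ell_j(H)/\ell_j(G)]=1$. The same is trivially true when the precisions differ.

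The process $\int L_n(H)/L_n(G)\,\Pi(dH)$, indexed by completed pairs, is thus a nonnegative martingale starting at one. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$. Outside that event, $G\in C_n$ for all $n$, and every ship and kill meets its risk bound.

\medskip
\noindent\emph{Part (ii).} Since $G_x(\{0\})=0$, the sign risks are weakly continuous at $G$. Since they avoid $\alpha$ and $1-\alpha$, there is an open neighborhood $\mathcal U$ of $G$ in $\GM$ on which all oracle decisions agree with those of $G$.

We first find $K$ such that every $H\in\GM$ confounded with $G$ at $K$ points of $J$ lies in $\mathcal U$. If no such $K$ exists, there are families $H^j\notin\mathcal U$ confounded with $G$ at $j$ points of $J$. By compactness, a subsequence converges to some $H\notin\mathcal U$.

Fix $(x,x',u)$ in \eqref{eq:delta}. The integrand in \eqref{eq:F} is bounded and continuous, so $\Delta_{H^j}\to\Delta_H$ pointwise on $\operatorname{Re}p>0$ along the subsequence. By \eqref{eq:growth} and Vitali's theorem, the convergence is locally uniform. If $\Delta_H\not\equiv0$, Hurwitz's theorem bounds the number of zeros of $\Delta_{H^j}$ in $J$ for large $j$. That number is at least $j$, so $\Delta_H\equiv0$. Thus $H$ is confounded with $G$ on $(0,\infty)$, and Theorem~\ref{thm:main} gives $H=G$. This contradicts $H\notin\mathcal U$, so $K$ exists.

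Now let $\Pc$ have at least $K$ points in $J$, and define
\[
D(H)=\E\log\frac{\ell_1(G)}{\ell_1(H)}.
\]
For $H\in\GM$, Jensen's inequality gives
\[
\sqrt{p/(2\pi)}\,e^{-p(y^2+M^2)}\le h_x(y,p)\le\sqrt{p/(2\pi)}.
\]
For a pair with common precision $p$, it follows that
\[
|\log\ell_1(H)|\le\log2+p(y^2+y'^2+2M^2).
\]
This envelope is integrable, because $\int y^2q(y\mid x,p)\,dy\le(M^2+1/p)/Z(x,p)$. The function $\ell_1$ is continuous on the compact metric space $\GM$. Hence $D$ is continuous, and the uniform strong law of large numbers gives, with $j_n=\lfloor n/2\rfloor$,
\begin{equation}
\sup_{H\in\GM}\Big|\frac1{j_n}\log\frac{L_n(H)}{L_n(G)}+D(H)\Big|\to0
\qquad\text{almost surely}.
\label{eq:ulln}
\end{equation}

By part (i), $D(H)$ is a weighted sum of Kullback--Leibler divergences between the densities $\ell_1(G)T$ and $\ell_1(H)T$. Every triple $(x,x',p)$ has positive weight. If $D(H)=0$, then $\ell_1(H)=\ell_1(G)$ for almost every pair of results in $\{b(\cdot,p)>0\}$. This makes $h_xf_{x'}/(f_xh_{x'})$ constant almost everywhere on that set, and hence everywhere by analyticity. So $H$ is confounded with $G$ on $\Pc$ and lies in $\mathcal U$. By compactness, there is $\varepsilon>0$ with $D\ge2\varepsilon$ outside $\mathcal U$.

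The open set $\{D<\varepsilon\}$ contains $G$ and has positive $\Pi$-measure. By \eqref{eq:ulln},
\[
\int\frac{L_n(H)}{L_n(G)}\,\Pi(dH)\ge e^{-j_n(\varepsilon+o(1))},
\qquad
\sup_{H\notin\mathcal U}\frac{L_n(H)}{L_n(G)}\le e^{-j_n(2\varepsilon-o(1))}.
\]
Thus $C_n\subset\mathcal U$ for all large $n$. The set $C_n$ is nonempty because it contains a maximizer of $L_n$. The pairwise gate then makes the oracle decision at every $x$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:noship}}
\label{app:noship}

Let $H_x=N(a_x-\max_{x'}a_{x'},\,v)$. Then $H\in\GM$, and its sign risk is at least $1/2>\alpha$ at every $x$. By \eqref{eq:shift}, it is confounded with $G$.

Take the logging rules $b_L$ of Proposition~\ref{prop:conf}(ii), with normalizing constants $Z_L$. Let $\nu(x)$ be the probability of eval value $x$ among candidates. Under $H$, test such a candidate at precision $p$ with probability
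\[
\varepsilon_L\,\frac{\pi(x,p)}{\nu(x)Z_L(x,p)},
\]
where $\varepsilon_L>0$ is small enough that these probabilities sum to at most one for each $x$. The logged distribution of $(X,P)$ is then exactly $\pi$. By Proposition~\ref{prop:conf}(ii), the distribution $\mathbb Q_L$ of a logged record converges to $\mathbb Q$ in total variation.

Under $\mathbb Q_L$, every ship violates the risk bound. A $\delta$-valid gate therefore ships within $n$ records with probability at most $\delta$. Letting $L\to\infty$ gives the same bound under $\mathbb Q$, and letting $n\to\infty$ proves the first claim.

For the second claim, squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance in the stated normalization. The $n$-fold products of $\mathbb Q'$ and $\mathbb Q$ are therefore within $\eta\sqrt n$ in total variation. \hfill$\square$

\end{document}
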